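\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adv}{\operatorname{Adv}}

\begin{document}
\title{Difference Target Propagation Reaches the Depth Limit of Credit
Assignment in Random Stochastic Binary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Depth Limit of Credit Assignment}
\institute{}
\maketitle

\begin{abstract}
Target propagation was proposed for assigning credit where derivatives are of
little use, in deep networks whose units exchange bits. We determine how far it
can go when the layers to be crossed have fixed Gaussian weights. Consider $M$
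layers of $n$ units with values $\pm1$, let $\mu$ be the mean gain of a unit, and
put $K=n\mu^{2M}$. We prove that difference target propagation, with a large
output step and linear decoders fitted to the activity of adjacent layers, finds
a target for the bottom layer that sets $K/\mathrm{polylog}(n)$ output bits to
prescribed values. For stochastic sigmoid units at any fixed temperature, no
method does substantially better: on $K\,\mathrm{polylog}(n)$ outputs, every
target, even one chosen with full knowledge of the weights, performs
asymptotically at chance. Credit for $k$ bits can thus cross
$\ln(n/k)/\ln(1/\mu^2)\pm O(\ln\ln n)$ layers, and auto-encoders attain this
depth. The positive result also holds for hard thresholds, where $\mu^2=2/\pi$.
There we prove a matching bound, up to polylogarithmic terms, among targets that
bias the bottom units weakly. Finally, at logarithmic depth a single pass of the
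straight-through estimator falls short of the optimum by a power of $n$.
\end{abstract}

\section{Introduction}

To train a layer that lies far below the output of a network, one has to know
which change of its activity would improve the output. Back-propagation answers
this question for infinitesimal changes. In a network of binary units there are
no such changes, and the derivative along a forward pass is zero wherever it
exists.

Target propagation \cite{bengio14} sends a desired activity downwards instead,
through decoders that have learned to reconstruct each layer from the next.
Lee, Zhang, Fischer and Bengio \cite{lee} made this idea practical by
propagating the difference between target and activity. Their main motivation
was very deep, discrete computation, and on stochastic binary networks their
method outperformed back-propagation with the straight-through estimator
\cite{ste}. Their two theorems, however, concern differentiable layers, small
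steps, and decoders that are exact or good local inverses. Later work related
the method to Gauss--Newton optimization \cite{meulemans}, and changed the
training of the feedback path so that it approximates pseudo-inverses
\cite{meulemans} or transposed Jacobians \cite{ernoult}. These analyses also
rely on derivatives. They leave the original question open: through how many
binary layers can auto-encoders assign credit, and could another method go
further?

Mean-field theory suggests a scale for the answer. In an infinitely wide random
network, the correlation between two fixed inputs relaxes over a characteristic
number $\xi$ of layers, and experiments find that training fails beyond a
multiple of $\xi$ \cite{schoenholz}. For sign units the factor per layer is
$2/\pi$ \cite{blumenfeld}; see also \cite{das}. A target is not a fixed input,
though. It is selected from $2^n$ patterns using the weights, and such a choice
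can have a far larger effect, as adversarial examples show \cite{bartlett}.
Contraction bounds for arbitrary noisy circuits \cite{evans,zhou} do cover all
inputs, but they lose their force when the fan-in is large.

In this paper we answer the question for layers with fixed Gaussian weights.
We show that the imperfections of layer-wise linear auto-encoders cancel when
the decoders are composed (Section~\ref{sec:ae}). It follows that difference
target propagation controls $k$ output bits, and trains a bottom layer to
predict $k$ halfspaces, through $\xi\ln(n/k)-O(\ln\ln n)$ layers of width $n$
(Sections~\ref{sec:dtp} and \ref{sec:train}). In Section~\ref{sec:limits} we
prove that with stochastic units no useful target exists beyond
$\xi\ln(n/k)+O(\ln\ln n)$ layers. We also give a restricted version of this
bound for hard thresholds, and show that one straight-through pass stops at a
strictly smaller multiple of $\ln(n/k)$ when $k$ is a fixed power of $n$.

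\section{Target Propagation through Binary Layers}

\subsection{Formulating the problem}

Let $\Omega=\{-1,1\}^n$, and let $W=(W_1,\dots,W_M)$ be $n\times n$ matrices with
independent $N(0,1/n)$ entries. Starting from $h_0\in\Omega$, the network computes
\begin{equation}
a_i=W_ih_{i-1},\qquad \E[h_i\mid a_i]=\phi(a_i),\qquad i=1,\dots,M,
\end{equation}
where the bits of $h_i\in\Omega$ are drawn independently and scalar functions act
element-wise. We take $\phi(t)=\tanh(\beta t)$ with a fixed $\beta\in(0,\infty)$,
which gives \emph{stochastic sigmoid units}, or $\phi=\sign$, which gives
\emph{hard thresholds} and is denoted by $\beta=\infty$. With $Z\sim N(0,1)$, put
\begin{equation}
\mu=\E[Z\phi(Z)],\qquad \xi=\frac1{\ln(1/\mu^2)},\qquad K=n\mu^{2M},
\qquad L=\ln n .
\end{equation}
We have $0<\mu^2\le2/\pi$, with equality for hard thresholds.

The first $k\le n$ units of $h_M$ are the outputs. A \emph{request} is a vector
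$y\in\{-1,1\}^k$, padded with zeros to length $n$. The credit assignment problem
is to find a \emph{target}: a value of $h_0$ for which the outputs are likely to
equal $y$. The matrices $W_i$ stay fixed. For $\delta\in\R^n$, we write
$\round(\delta)$ for the random pattern with independent bits of means
$\tanh(\delta)$. This is the response of a stochastic layer to the
pre-activation $\delta$.

Constants $c,C>0$, and those in $O(\cdot)$, depend only on $\beta$ and may change
from line to line. We assume that $n$ is large. ``With high probability'' means
with probability tending to one as $n\to\infty$, uniformly in all parameters
other than $\beta$. The norm $\|\cdot\|$ is the Euclidean or the operator norm.

\subsection{What a stack of auto-encoders computes}\label{sec:ae}

Run the network with $h_0$ uniform on $\Omega$, as it is when the bottom layer has
zero pre-activation. Let
\begin{equation}
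\Sigma_i=\E[h_ih_i^T\mid W],\qquad X_i=\E[h_{i-1}h_i^T\mid W].
\end{equation}
We use the linear decoders $g_i(h)=V_ih$ with
\begin{equation}\label{eq:dec}
V_i=X_i\Sigma_i^{-1}\quad(i<M),\qquad V_M=X_M ,
\end{equation}
taking a pseudo-inverse if necessary. For $i<M$, the matrix $V_i$ minimizes the
reconstruction loss $\E[\|g_i(h_i)-h_{i-1}\|^2\mid W]$. At the top, column $j$ of
$V_M$ minimizes the same loss when only unit $j$ is used. Each decoder is thus
determined by the activity of two adjacent layers. Fitting it requires no
labels, no derivative of $\phi$ and no access to the forward weights.

To leading order, $V_i$ is $\mu\Sigma_{i-1}W_i^T\Sigma_i^{-1}$. It is a distorted
transpose, and a constant loss of alignment in each layer would cost a power of
$n$ at depth $\ln n$. But consecutive decoders are fitted to the same activity,
so the factors $\Sigma_i$ cancel. In a linear Gaussian chain this cancellation is
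exact, and it is familiar from the smoother of Rauch, Tung and Striebel
\cite{rts}. The following theorem shows that it survives logarithmically many
binary layers.

\begin{theorem}\label{th:comp}\footnote{All proofs are given in the Appendix.}
Let $\beta\in(0,\infty]$ and $M\le2\xi L$. For every fixed unit vector $u$, with
high probability,
\begin{equation}
\big\|\mu^{-M}V_1\cdots V_Mu-W_1^T\cdots W_M^Tu\big\|\le L^{3/2}/\sqrt n .
\end{equation}
\end{theorem}

Weight mirrors \cite{akrout} obtain transposed weights by driving each layer
with fresh independent noise. Here only the bottom layer is driven. The proof
splits $\phi$ into a linear part and an orthogonal remainder, as in the theory
of random features \cite{pennington,schroeder}.

\subsection{Difference target propagation}\label{sec:dtp}

The rule of \cite{lee} is $\hat h_{i-1}=h_{i-1}+g_i(\hat h_i)-g_i(h_i)$. With
linear decoders, the differences $\delta_i=\hat h_i-h_i$ satisfy
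$\delta_{i-1}=V_i\delta_i$, whether the rule is applied to bits or to their means.
We start from a gradient step on the loss $-\ip y{h_M}$. The step has to be
large, because the signal shrinks by $\mu^M$ on the way down and again on the way
up. At the bottom, the pre-activation is moved from $0$ to $\delta_0$. The
procedure is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Computing a binary target by difference target propagation}\label{alg}
\begin{algorithmic}
\STATE Fit the decoders \eqref{eq:dec} on forward passes from uniform $h_0$.
\STATE Given a request $y$, set $\delta_M\leftarrow\hat\eta y$ with
$\hat\eta=L^{3/2}\mu^{-2M}$.
\FOR{$i=M$ down to $1$}
\STATE $\delta_{i-1}\leftarrow g_i(h_i+\delta_i)-g_i(h_i)=V_i\delta_i$
\ENDFOR
\STATE Return $\round(\delta_0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:dtp}
Let $\beta\in(0,\infty]$ and $1\le k\le K/L^8$, and fix a request $y$. With high
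probability, a forward pass from the target of Algorithm~\ref{alg} produces all
$k$ requested bits. This remains true if each $V_i$ is replaced by a matrix
within $n^{-4}$ of it in operator norm. Least squares on polynomially many
forward passes achieves this accuracy with high probability.
\end{theorem}

In terms of depth, the condition on $k$ reads
\begin{equation}\label{eq:depth}
M\le\xi\ln(n/k)-8\xi\ln\ln n .
\end{equation}

\subsection{Training a layer with difference target propagation}\label{sec:train}

Targets are meant to be used in a layer-local update. Let the bottom layer be
$h_0=\round(W_0x)$ for an input $x\in\R^d$, with $W_0=0$ initially. Given examples
$(x^m,y^m)_{m\le N}$, compute the differences $\delta_0(y^m)$ by
Algorithm~\ref{alg}. One gradient step of unit size on the local loss
$\frac1{2N}\sum_m\|\tanh(W_0x^m)-\delta_0(y^m)\|^2$ gives
\begin{equation}\label{eq:update}
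W_0=\frac1N\sum_{m=1}^N\delta_0(y^m)(x^m)^T .
\end{equation}

\begin{corollary}\label{cor}
Let $\beta\in(0,\infty]$ and assume \eqref{eq:depth}. Let the examples be
independent, with $x\sim N(0,I_d)$ and $y_j=\sign\ip{t_j}x$ for fixed unit vectors
$t_1,\dots,t_k$. If $N/d\to\infty$, then after the update \eqref{eq:update} each
output unit predicts its label on a new example with error probability $o(1)$.
\end{corollary}

\section{Limits of Credit Assignment}\label{sec:limits}

We now compare Theorem~\ref{th:dtp} with the best possible targets, first for
stochastic units and then for hard thresholds. We end with the baseline used in
the experiments of \cite{lee}.

\subsection{Stochastic networks}

Define
\begin{equation}
\Adv(W)=\max_{h_0\in\Omega}\ \max_{y\in\{-1,1\}^k}\
\frac1k\,\E[\ip y{h_M}\mid h_0,W].
\end{equation}
However a target is produced, the expected fraction of correct output bits is
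at most $(1+\Adv(W))/2$.

\begin{theorem}\label{th:limit}
For every $\beta\in(0,\infty)$ there is a constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] If $k\ge KL^C$, then $\E\Adv(W)\le C/L$.
\item[(b)] If $K\le L^{-C}$, then for every loss $\ell:\Omega\to[0,1]$ that does not
depend on $W$,
\begin{equation}
\E\max_{h_0,h_0'\in\Omega}
\big|\E[\ell(h_M)\mid h_0,W]-\E[\ell(h_M)\mid h_0',W]\big|\le C/L .
\end{equation}
\end{itemize}
\end{theorem}

Part (a) applies once $M\ge\xi\ln(n/k)+C\xi\ln\ln n$, which matches
\eqref{eq:depth}. At that depth the task of Corollary~\ref{cor} cannot be learned
by training any network below these layers, with any amount of data or
computation. Part (b) says that slightly beyond depth $\xi\ln n$, no target has an
appreciable effect on a given bounded loss, even one that reads the whole top
layer.

The difficulty is the maximum over $h_0$. We first obtain the exact rate $\mu$ for
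all starting patterns outside a fraction $e^{-n/L^4}$. We then show that
$O(\ln\ln n)$ additional layers, placed underneath, prevent every pattern from
steering the network into this exceptional set.

\subsection{Networks with hard thresholds}

Theorem~\ref{th:limit} is false without noise. For example, the network is then
an odd function, so one of $h_0$ and $-h_0$ produces any single requested bit. A
matching bound does hold among targets that bias the bottom units weakly.

\begin{theorem}\label{th:hard}
Let $\beta=\infty$ and $M\le2\xi L$. With high probability over $W$, for all requests
$y$ and all $\delta$ with $\|\delta\|\le\sqrt n/L^{18}$, the target
$h_0=\round(\delta)$ satisfies
\begin{equation}
\frac1k\,\E[\ip y{h_M}\mid W]\le C\sqrt{\frac{K+L}k}+\frac1L .
\end{equation}
\end{theorem}

The expectation includes the rounding. By Theorem~\ref{th:comp}, the vector
$\delta_0$ of Algorithm~\ref{alg} has norm at most $2L^{3/2}\sqrt{nk/K}$ with high
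probability. It therefore lies in this class when $k\le K/L^{40}$.

\subsection{The straight-through estimator}

Let $\beta<\infty$. The straight-through estimator makes a forward pass from uniform
$h_0$ and back-propagates as if the sampling steps were absent. For the loss
$-\ip y{h_M}$ it proposes the direction
\begin{equation}
b=W_1^TS_1W_2^TS_2\cdots W_M^TS_M\,y,\qquad S_i=\operatorname{diag}(\phi'(a_i)).
\end{equation}
Put $\chi=\E[\phi'(Z)^2]$. Since $\mu=\E\phi'(Z)$, we have $\chi>\mu^2$.

\begin{theorem}\label{th:st}
Let $\beta<\infty$ and $M\le2\xi L$. Fix a request $y$ and a step $0\le\theta\le\sqrt n$.
Let $h'_M$ be the result of a new forward pass from $\round(\theta b/\|b\|)$. With high
probability,
\begin{equation}
\frac1k|\ip y{h_M'}|\le C\sqrt{\frac{K(\mu^2/\chi)^M+L^2}{k}} .
\end{equation}
\end{theorem}

For $k=n^\alpha$ with fixed $0<\alpha<1$, this method is already at chance at depth
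$\ln(n/k)/\ln(\chi/\mu^4)+O(\ln\ln n)$. As $\beta$ grows, $\chi\to\infty$, so the
coefficient of $\ln(n/k)$ tends to zero. For difference target propagation it
tends to $1/\ln(\pi/2)$.

The loss comes from evaluating derivatives on one sampled trajectory. The
theorem does not cover averages over many passes. If the matrices $S_i$ are
dropped and the transposed weights are available, the proof of
Theorem~\ref{th:dtp} shows that the optimal depth is reached again.

\section{Conclusion}

In random networks of stochastic binary units, the depth through which credit
for $k$ bits can be assigned is $\xi\ln(n/k)$, up to $O(\ln\ln n)$ layers.
Difference target propagation with linear auto-encoders reaches this depth
without derivatives or weight transport, and it does the same for hard
thresholds. The results concern layers that keep their Gaussian initialization.
They do not limit what can be learned by changing those layers. We also leave
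open whether an efficient search over unrestricted targets can do substantially
better in the noiseless case.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\section{Preliminaries}

The \emph{overlap} of $h,h'\in\Omega$ is $q=\ip h{h'}/n$. Let $H_r$ be the orthonormal
Hermite polynomials. A function $G=\sum_r\hat G_rH_r$ has \emph{order} $m$ if
$\hat G_r=0$ for $r<m$. For $w\sim N(0,I/n)$ write $G_w(h)=G(\ip wh)$. If $G$ has order
$m$, then
\begin{equation}\label{eq:hermite}
\E\,G_w(h)G_w(h')=\sum_r\hat G_r^2q^r,\qquad
\Big|\sum_r\hat G_r^2q^r\Big|\le|q|^m\,\E G(Z)^2 .
\end{equation}
Let $\kappa(q)$ be this series for $G=\phi$, and let $\rho=\kappa(1)=\E\phi(Z)^2$. We have
$\rho<1$ if $\beta<\infty$. The remainder $R(t)=\phi(t)-\mu t$ is odd, has order $3$, and
satisfies $\E R(Z)^2=\rho-\mu^2\in(0,1)$. Using $\mu^2\le2/\pi$, we get
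\begin{equation}\label{eq:kappa}
|\kappa(q)|\le\rho|q|,\qquad|\kappa(q)-\mu^2q|\le|q|^3,\qquad
|\kappa(q)|\le0.9|q|\ \text{ if }|q|\le\tfrac12 .
\end{equation}

Consider two forward passes with the same weights and independent unit noise,
from starting patterns that are independent of $W$. Let $q_i$ be their overlap at
layer $i$. Given the lower layers, and averaging over $W_i$, the variable $nq_i$ is a
sum of $n$ independent signs of mean $\kappa(q_{i-1})$. Hoeffding's inequality gives
\begin{equation}\label{eq:chain}
q_i=\kappa(q_{i-1})+e_i,\qquad\Prob(|e_i|>s)\le2e^{-ns^2/2}.
\end{equation}

Finally, put $\bar\phi(t)=\E\phi(t+Z)$. This function is odd, has bounded derivatives
of every order, and $\bar\phi'(0)=\mu$. Hence $|\bar\phi(t)-\mu t|\le C|t|^3$.

In statements about a single layer, $W$ denotes one weight matrix, with rows
$w_1,\dots,w_n$, and $\nu$ is a fixed distribution on $\Omega$.

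\section{Proof of Theorem~\ref{th:comp}}\label{app:comp}

We first show that the matrices $\Sigma_i$ are bounded below, even without noise.

\begin{lemma}\label{lem:gram}
If $\E_{\nu\otimes\nu}q^{10}\le L^2n^{-5}$, then
$\E_\nu[\phi(Wh)\phi(Wh)^T]\succeq cI$ with probability at least $1-CL^4/n$.
\end{lemma}

\begin{proof}
The assumption gives $\E_{\nu\otimes\nu}|q|^r\le L^2n^{-r/2}$ for $r\le10$. We work in
$L^2(\nu)$. Let $P$ be the orthogonal projection onto the linear functions of $h$,
which has rank at most $n$, and let $P^\perp=I-P$. The matrix in the lemma is the
Gram matrix of the $\phi_{w_j}$. It dominates the Gram matrix $\Gamma$ of the vectors
$P^\perp\phi_{w_j}=P^\perp R_{w_j}$.

Let $G$ have order $m\le5$ and $\E G(Z)^2\le C$. By \eqref{eq:hermite}, the operator
$\mathcal K_G=\E[G_w\otimes G_w]$ has Hilbert--Schmidt norm at most $CLn^{-m/2}$, and
\begin{equation}\label{eq:two}
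\E\|PG_w\|^2=\tr(P\mathcal K_G)\le CLn^{(1-m)/2},\qquad
\E(\E_\nu G_w)^2\le CL^2n^{-m/2}.
\end{equation}
For $j\ne l$ we have
$\E\Gamma_{jl}^2=\|P^\perp\mathcal K_RP^\perp\|_{HS}^2\le CL^2n^{-3}$. So the off-diagonal
part of $\Gamma$ has Frobenius norm at most $(\rho-\mu^2)/4$, except with probability
$CL^2/n$.

A diagonal entry is $\E_\nu(R^2)_w-\|PR_w\|^2$. By parity, $R$ is a multiple of $H_3$
plus a function of order $5$, and $R^2-(\rho-\mu^2)$ is a multiple of $H_2$ plus a
function of order $4$. Apply the first bound of \eqref{eq:two} to the two parts of
$R$, and the second to the two parts of $R^2-(\rho-\mu^2)$. The terms of order $5$ and
$4$ have second moments $O(L^2/n^2)$. The two polynomial terms have second moments
$O(L^2/n)$, hence fourth moments $O(L^4/n^2)$ by Gaussian hypercontractivity. By
Markov's inequality, $\Gamma_{jj}\ge(\rho-\mu^2)/2$ except with probability $CL^4/n^2$. A
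union bound over $j$ finishes the proof. \qed
\end{proof}

Let $\nu_i$ be the law of $h_i$ given $W$, for uniform $h_0$. For two independent
uniform starting patterns, $e_0:=q_0$ obeys the tail bound in \eqref{eq:chain}. If all
$|e_j|\le1/20$, then \eqref{eq:kappa} gives $|q_i|\le\sum_{j\le i}0.9^{i-j}|e_j|$ by
induction. The complementary event has exponentially small probability, so
$\E q_i^{10}\le Cn^{-5}$ for $i\le M$.

Let $\mathcal G_i$ be the event that $\E_{\nu_j\otimes\nu_j}q^{10}\le L^2n^{-5}$ and
$\Sigma_j\succeq cI$ for all $j\le i$. It depends only on $W_1,\dots,W_i$. The matrix
$\Sigma_j$ is the matrix of Lemma~\ref{lem:gram} for $\nu_{j-1}$ plus a nonnegative diagonal
matrix. Thus $\Prob(\mathcal G_M)\ge1-CM(L^{-2}+L^4/n)\to1$.

Put $B_0=J_0=I$, and for $i\ge1$ put
\[
B_i=\mu^{-i}V_1\cdots V_{i-1}X_i,\qquad J_i=W_i\cdots W_1,\qquad D_i=B_i-J_i^T .
\]
We have to bound $\|D_Mu\|$. Fix $W_1,\dots,W_{i-1}$ in $\mathcal G_{i-1}$, and drop the
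index $i-1$ from $B,D,J,\Sigma,\nu$. Column $j$ of $X_i$ is
$\mu\Sigma w_j+\E_\nu[hR_{w_j}(h)]$, and $B_i=\mu^{-1}B\Sigma^{-1}X_i$. So column $j$ of
$D_i$ is
\[
Dw_j+\mu^{-1}\E_\nu\big[B\Sigma^{-1}h\,R_{w_j}(h)\big].
\]
These columns are i.i.d., and they have mean zero because they are odd in $w_j$.
The two summands are uncorrelated, since $\E[wR_w(h)]=0$. The expected squared norm
of a column is therefore
\[
\frac{\|D\|_F^2}n+\mu^{-2}\,\E_{\nu\otimes\nu}
\big[\ip{B\Sigma^{-1}h}{B\Sigma^{-1}h'}\,(\kappa(q)-\mu^2q)\big].
\]
By Cauchy--Schwarz, the last expectation is at most
$\|B\Sigma^{-1}B^T\|_F\cdot Ln^{-3/2}$. Also $B\Sigma^{-1}B^T\preceq C(J^TJ+DD^T)$. For
$d_i=\E[\|D_i\|_F^2\mathbf 1_{\mathcal G_{i-1}}]$ and $d_0=0$ we obtain
\begin{equation}\label{eq:drec}
d_i\le d_{i-1}+\frac{CL}{\sqrt n}\big(\E\|J_{i-1}^TJ_{i-1}\|_F+d_{i-1}\big).
\end{equation}
For a fixed symmetric $S$ and $S'=WSW^T$, Gaussian fourth moments give
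\[
\E(\tr S')^2=(\tr S)^2+\tfrac2n\tr S^2,\qquad
\E\tr S'^2=(1+\tfrac1n)\tr S^2+\tfrac1n(\tr S)^2 .
\]
Iterating from $S=I$, we get $\E(\tr J_iJ_i^T)^2\le2n^2$ and
$\E\|J_i^TJ_i\|_F^2\le CnL$ for $i\le M$. Now \eqref{eq:drec} gives $d_M\le CL^{5/2}$.

The columns of $D_M$ are conditionally i.i.d.\ and centered, so
$\E[\|D_Mu\|^2\mathbf 1_{\mathcal G_{M-1}}]=d_M/n$. The theorem follows from Markov's
inequality. \qed

\section{Proof of Theorem~\ref{th:dtp} and Corollary~\ref{cor}}

\begin{lemma}\label{lem:response}
Let $K\ge1$, and fix $v\in\R^n$ with $\|v\|^2\le K/L^4$. Propagate $\delta_M=\mu^{-2M}v$
through decoders that are within $n^{-4}$ of the $V_i$, and run the network from
$\round(\delta_0)$. With high probability, simultaneously for all $j$,
\[
(a_M)_j=(1+o(1))\,v_j/\mu+O(L).
\]
\end{lemma}

\begin{proof}
Write $v=\|v\|u_M$ with a unit vector $u_M$, and put
$\theta=\mu^{-M}\|v\|\le\sqrt n/L^2$.

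\emph{Step 1: replacing the target.}
By Cauchy--Schwarz, $X_i=\Sigma_{i-1}^{1/2}N_i\Sigma_i^{1/2}$ with $\|N_i\|\le1$. Also
$\|\Sigma_i\|\le n$. On $\mathcal G_M$, every product of consecutive $V_i$ therefore has
norm at most $n$. Expanding the product of the approximate decoders, we see that it
differs from $V_1\cdots V_M$ by at most $n((1+n^{-3})^M-1)=O(L/n^2)$. Since
$\|\delta_M\|\le n$, Theorem~\ref{th:comp} gives
$\|\delta_0-\theta J_M^Tu_M\|=O(L^{-1/2})$ with high probability.

Because $(\ln\cosh)''\le1$, the relative entropy between $\round(\delta)$ and
$\round(\delta')$ is at most $\|\delta-\delta'\|^2/2$. By Pinsker's inequality we may
assume that $h_0=\round(\theta J_M^Tu_M)$.

\emph{Step 2: conditioning on the backward pass.}
We use Gaussian conditioning, as in \cite{bolthausen,bayati}. Define unit vectors
$u_{i-1}$ and numbers $\alpha_i>0$ by $W_i^Tu_i=\alpha_iu_{i-1}$, for $i=M,\dots,1$. The
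vectors $W_i^Tu_i$ are i.i.d.\ $N(0,I/n)$. With high probability,
$|\alpha_i-1|\le L/\sqrt n$ and $\|u_{i-1}\|_\infty^2\le CL/n$ for all $i$. Condition on
such vectors. Then we can write
\[
W_i=\alpha_iu_iu_{i-1}^T+(I-u_iu_i^T)\tilde W_i ,
\]
with independent copies $\tilde W_i$ of the weights that are also independent of $h_0$.
With $s_i=\ip{u_i}{h_i}$ this gives
\begin{equation}\label{eq:fwd}
a_i=z_i+\big(\alpha_is_{i-1}-\ip{u_i}{z_i}\big)u_i ,
\end{equation}
where $z_i=\tilde W_ih_{i-1}$ is a standard Gaussian vector independent of the lower
layers.

\emph{Step 3: the forward pass.}
Write $h_i=\sign(a_i+\epsilon_i)$, where $\epsilon_i$ is independent logistic noise if
$\beta<\infty$ and is zero otherwise. For $1\le i<M$, consider the nondecreasing function
$t\mapsto\ip{u_i}{\sign(z_i+\epsilon_i+tu_i)}$. At a fixed $t$ with $|t|\le3\sqrt n/L^2$, its
mean is
\[
\ip{u_i}{\bar\phi(tu_i)}=\mu t+O(|t|^3\|u_i\|_\infty^2)=\mu t\,(1+O(L^{-3})).
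\]
By Hoeffding's inequality, it is within $L$ of this mean except with probability
$2e^{-L^2/2}$. Apply this at $t=\alpha_is_{i-1}\pm L$. By monotonicity, the two values
enclose $s_i$ when $|\ip{u_i}{z_i}|\le L$. So, except with probability $6e^{-L^2/2}$,
\[
s_i=\mu s_{i-1}(1+O(L^{-3}))+O(L),\qquad\text{provided }|s_{i-1}|\le2\sqrt n/L^2 .
\]
The same estimate with $\tanh$ in place of $\bar\phi$ gives
$s_0=\theta(1+O(L^{-3}))+O(L)$. Since $\mu<1$, the proviso holds inductively, and
$s_{M-1}=(1+O(L^{-2}))\|v\|/\mu+O(L)$. Substitute this in \eqref{eq:fwd} for $i=M$, and
use that $\|z_M\|_\infty+|\ip{u_M}{z_M}|\le L$ with high probability. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:dtp}]
Apply the lemma to $v=L^{3/2}y$. It gives $y_j(a_M)_j\ge L^{3/2}$ for all $j\le k$. Some
output then takes the wrong value with probability at most
$ne^{-2\beta L^{3/2}}\to0$.

The entries of $X_i$ and $\Sigma_i$ are means of signs. From $n^{13}$ independent passes,
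Hoeffding's inequality estimates all of them within $Ln^{-13/2}$ with high
probability. On $\mathcal G_M$ we have $\|\Sigma_i^{-1}\|\le C$ and $\|X_i\|\le n$. The
empirical decoders then have error at most $CLn^{2-13/2}\le n^{-4}$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
For a new input $x$, put $\bar y=\frac1N\sum_m\ip{x^m}xy^m$. This vector is independent
of $W$. By linearity, $W_0x$ is the vector $\delta_0$ of Lemma~\ref{lem:response} for
$v=L^{3/2}\bar y$. Since $\E[y_jx]=\sqrt{2/\pi}\,t_j$, we have
\[
\E\big(\bar y_j-\sqrt{2/\pi}\ip{t_j}x\big)^2\le d/N=o(1).
\]
So with high probability $\|\bar y\|^2\le kL$, and then $\|v\|^2\le K/L^4$. Moreover, for
each $j$, we have $y_j\bar y_j\ge L^{-1/4}$ with high probability. The lemma gives
$y_j(a_M)_j\ge L^{5/4}-O(L)\to\infty$. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:limit}}

For a distribution $\nu$ on $\Omega$, put $r(\nu)=\|\E_\nu hh^T\|^{1/2}$. Then
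$1\le r(\nu)\le\sqrt n$ and $\|\E_\nu h\|\le r(\nu)$. The operator on $L^2(\nu)$ with kernel
$q$ has norm $r(\nu)^2/n$.

We use the following form of the Brascamp--Lieb inequality
\cite[Theorem~1(i)]{cdp}. Let $Y_1,\dots,Y_m$ be jointly Gaussian vectors, each of them
standard, with joint covariance at most $\operatorname{diag}(p_1I,\dots,p_mI)$. Then
$\E\prod_lf_l(Y_l)\le\prod_l(\E f_l(Y_l)^{p_l})^{1/p_l}$ for nonnegative measurable $f_l$.

\begin{lemma}\label{lem:bl}
Let $r(\nu)^2\le\lambda n$. Let $G:\R^n\to\R$ be bounded and measurable, with
$\E e^{G(z)}\le e^b$ for $z\sim N(0,I)$. Then
$\Prob(\E_\nu G(Wh)\ge b+t)\le e^{-t/\lambda}$ for $t\ge0$.
\end{lemma}

\begin{proof}
For $h$ in the support of $\nu$, take $Y_h=Wh$, $p_h=\lambda/\nu(h)$ and
$f_h=e^{\nu(h)G/\lambda}$. The covariance of $Y_h$ and $Y_{h'}$ is $q(h,h')I$. The
covariance condition thus says that the operator with kernel $q$ has norm at most
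$\lambda$. We get $\E\exp(\E_\nu G(Wh)/\lambda)\le e^{b/\lambda}$, and apply Markov's
inequality. \qed
\end{proof}

\begin{lemma}\label{lem:step}
Let $\phi$ be any odd $\beta$-Lipschitz function with $|\phi|\le1$, and define
$\mu,\rho,\kappa$ from it. Let $\nu'$ be the law, given $W$, of the next layer when
$h\sim\nu$. Let $\mathcal K$ be the operator on $L^2(\nu)$ with kernel $\kappa(q)$. For every
$t\ge0$, with probability at least $1-e^{-tn}$,
\[
r(\nu')\le\sqrt{n\|\mathcal K\|}+\beta\sqrt{2t}\,r(\nu)+C\sqrt L ,
\]
where $C$ is absolute. Moreover, $n\|\mathcal K\|\le\rho\,r(\nu)^2$. If
$\nu\otimes\nu(|q|>\gamma)\le n^{-2}$, then also
$n\|\mathcal K\|\le(\mu^2+\gamma)r(\nu)^2+1$.
\end{lemma}

\begin{proof}
Let $\Psi:L^2(\nu)\to\R^n$ have rows $\phi_{w_j}$. Then
$\E_{\nu'}hh^T\preceq\Psi\Psi^*+I$, so $r(\nu')\le\|\Psi\|+1$.

We bound the mean of $\|\Psi\|$ by Rudelson's argument \cite{rudelson}. The matrix
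Khintchine inequality \cite{tropp} states that
$\E\|\sum_j\sigma_jA_j\|\le C\sqrt L\,\|\sum_jA_j^2\|^{1/2}$, for independent uniform signs
$\sigma_j$ and symmetric matrices $A_j$ of size at most $n$. We apply it to
$A_j=\phi_{w_j}\otimes\phi_{w_j}$ on the span of the $\phi_{w_j}$. Here $A_j^2\preceq A_j$,
$\sum_jA_j=\Psi^*\Psi$ and $\E A_j=\mathcal K$. After symmetrization this gives
\[
\E\|\Psi\|^2\le n\|\mathcal K\|+C\sqrt{L\,\E\|\Psi\|^2},\qquad\text{so}\qquad
\E\|\Psi\|\le\sqrt{n\|\mathcal K\|}+C\sqrt L .
\]
Changing $W$ by $\Delta$ changes $\Psi$ in Hilbert--Schmidt norm by at most
$\beta(\E_\nu\|\Delta h\|^2)^{1/2}\le\beta r(\nu)\|\Delta\|_F$. The entries of $W$ have variance
$1/n$, so Gaussian concentration gives the first claim.

The entry-wise product with a positive semidefinite matrix of unit diagonal does
not increase the operator norm. So every kernel $q^m$ with $m\ge1$ has norm at most
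$r(\nu)^2/n$. The coefficients of $\kappa$ are nonnegative and sum to $\rho$, which gives
the second claim. For the third, use
$|\kappa(q)-\mu^2q|\le\gamma q^2+\mathbf 1\{|q|>\gamma\}$. The norm of a kernel is at most
that of an entry-wise majorant, and the indicator has Hilbert--Schmidt norm at most
$1/n$. \qed
\end{proof}

For the rest of this section, $\phi(t)=\tanh(\beta t)$. For a fixed starting pattern
$h_0$, let $\nu_i$ be the law of $h_i$ given $W$, and let $r_i=r(\nu_i)$.

\begin{lemma}\label{lem:most}
For each fixed $h_0$, with probability at least $1-e^{-n/L^3}$, we have
$r_i^2\le C(n\mu^{2i}+L)$ for all $i\le2\xi L$.
\end{lemma}

\begin{proof}
Start two passes at $h_0$. By \eqref{eq:kappa} and \eqref{eq:chain},
\[
|q_i|\le\gamma_i:=\rho^i+\frac2{(1-\rho)L}
\]
except with probability $2ie^{-2n/L^2}$. By Markov's inequality,
$\nu_i\otimes\nu_i(|q|>\gamma_i)\le n^{-2}$ except with probability $2in^2e^{-2n/L^2}$ over
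$W_1,\dots,W_i$. Lemma~\ref{lem:step} with $t=L^{-2}$ then gives
\[
r_{i+1}\le\mu\,(1+C\rho^i+C/L)\,r_i+C\sqrt L .
\]
The product of the brackets over $i\le2\xi L$ is bounded, and $r_0=\sqrt n$. The
failure probabilities sum to less than $e^{-n/L^3}$. \qed
\end{proof}

This probability is not enough for a union bound over $\Omega$. The next lemma closes
the gap.

\begin{lemma}\label{lem:all}
There is an integer $m_0=O(\ln L)$ with the following property. For every fixed
$\mathcal B\subset\Omega$ with $2^{-n}|\mathcal B|\le e^{-n/L^4}$, with probability at least
$1-2e^{-n}$,
\[
\max_{h_0\in\Omega}\Prob(h_{m_0}\in\mathcal B\mid h_0,W)\le L^{-2}.
\]
\end{lemma}

\begin{proof}
Fix $h_0$. With the constant of Lemma~\ref{lem:step}, let $t_i\ge0$ be the least number
such that
\[
r_i\le(\sqrt\rho+\beta\sqrt{2t_i})\,r_{i-1}+C\sqrt L .
\]
Given the lower layers, $\Prob(t_i>t)\le e^{-tn}$, and hence $\E e^{nt_i/2}\le2$. So
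$\sum_{i<m_0}t_i\le6$, except with probability $2^{m_0}e^{-3n}\le e^{-2n}$.

On this event, Cauchy--Schwarz bounds any product of $m$ consecutive factors
$\sqrt\rho+\beta\sqrt{2t_i}$ by $\rho^{m/2}e^{C\sqrt m}\le Ce^{-cm}$. Thus
$r_{m_0-1}\le Ce^{-cm_0}\sqrt n+C\sqrt L$. We choose $m_0=O(\ln L)$ so that this gives
$r_{m_0-1}^2\le n/L^7$.

Let $T(a)$ be the probability that a layer with pre-activation $a$ falls in
$\mathcal B$, and let $s=n/L^4$. A standard Gaussian pre-activation $z$ produces a uniform
pattern, so $\E T(z)\le e^{-s}$. By convexity,
$\E e^{sT(z)}\le1+e^s\,\E T(z)\le2$. Apply Lemma~\ref{lem:bl} to layer $m_0$, with $G=sT$,
$b=1$, $\lambda=L^{-7}$ and $t=s/(2L^2)$. It shows that $\nu_{m_0}(\mathcal B)\le L^{-2}$,
except with probability $e^{-nL/2}\le e^{-2n}$. Finally take a union bound over the
$2^n$ values of $h_0$. \qed
\end{proof}

\begin{proof}[of part (b)]
Let $m_1=\lceil\xi L\rceil+1$, and choose $m_2=O(\ln L)$ with $\rho^{m_2}\le L^{-5}$. For a
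large enough $C_1$, the condition $K\le L^{-C_1}$ implies $M\ge m_0+m_1+m_2$. Further
layers at the bottom only average over starting patterns, so we may assume equality.
We treat three blocks of layers, from the top down.

\emph{The top $m_2$ layers.}
One layer maps a function $f(h)=\sum_A\hat f(A)\prod_{j\in A}h_j$ to its conditional
mean $\sum_A\hat f(A)\prod_{j\in A}\phi_{w_j}(h)$. For fixed $h$, the variables
$\phi_{w_j}(h)$ are independent and centered, with variance $\rho$. So the expected squared
distance of the conditional mean from $\hat f(\emptyset)$ is at most $\rho$ times the
variance of $f$ under the uniform law.

Let $F(h)=\E[\ell(h_M)\mid h_{m_0+m_1}=h,W]$, with uniform mean $\bar F$. It follows that
the expected variance of $F$ is at most $L^{-5}$. Except with probability $1/L$, the
function $U=|F-\bar F|\in[0,1]$ has uniform mean at most $L^{-2}$. Fix top layers for
which this holds.

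\emph{The middle $m_1$ layers.}
Let $\mathcal B$ be the set of patterns $h$ with
$\E[U(h_{m_0+m_1})\mid h_{m_0}=h,W]\ge3L^{-2}$. Fix $h$. By Lemma~\ref{lem:most}, except with
probability $e^{-n/L^3}$, the input law of the last layer of this block has
$r^2\le CL$.

Let $G(a)$ be the mean of $U$ for a layer with pre-activation $a$. Then
$\E e^{G(z)}\le1+(e-1)L^{-2}$. Lemma~\ref{lem:bl}, with $b=2L^{-2}$, $t=L^{-2}$ and
$\lambda=CL/n$, gives $\Prob(h\in\mathcal B)\le2e^{-cn/L^3}$. By Markov's inequality,
$2^{-n}|\mathcal B|\le e^{-n/L^4}$ except with probability $o(1/L)$. Fix such middle layers.

\emph{The bottom $m_0$ layers.}
These are independent of $\mathcal B$. By Lemma~\ref{lem:all}, except with probability
$2e^{-n}$, every $h_0$ satisfies
\[
|\E[\ell(h_M)\mid h_0,W]-\bar F|\le\E[U(h_{m_0+m_1})\mid h_0,W]\le4L^{-2}.
\]
The total failure probability is $O(1/L)$, which proves (b). \qed
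\end{proof}

\begin{proof}[of part (a)]
First let $K\le L^{-C_1}$. The vector $\E[h_M\mid h_0,W]$ is odd in $h_0$. Part (b) with
$\ell(h)=(1+h_j)/2$ therefore gives
$\E\max_{h_0}|\E[(h_M)_j\mid h_0,W]|=O(1/L)$. Averaging over $j\le k$ proves the claim.

Now let $K>L^{-C_1}$ and $k\ge KL^{C_2}$, with $C_2$ large. Then $M\le2\xi L$ and
$k\ge L^{C_2-C_1}$. Since $k\le n$, we also have $\mu^{2M}\le L^{-C_2}$, so $M>m_0$.

Let $\mathcal B$ be the set of values of $h_{m_0}$ for which the conclusion of
Lemma~\ref{lem:most} fails in the upper $M-m_0$ layers. Except with probability
$o(1/L)$, it is small enough for Lemma~\ref{lem:all}, and the conclusion of that lemma
holds. For $h_{m_0}\notin\mathcal B$,
\[
\|\E[h_M\mid h_{m_0},W]\|^2\le C(K\mu^{-2m_0}+L)\le k/L^2 ,
\]
because $\mu^{-2m_0}=L^{O(1)}$. By Cauchy--Schwarz, $\Adv(W)\le L^{-1}+L^{-2}$. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:hard}}

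We first find a substitute for Lemma~\ref{lem:step}. Suppose that
$\nu\otimes\nu(|q|>C/L)\le n^{-2}$, and put $r=r(\nu)$. We claim that a layer of hard
thresholds satisfies
\begin{equation}\label{eq:hardstep}
r(\nu')\le\mu(1+C/L)\,r+C\sqrt L
\end{equation}
except with probability $2e^{-n/L^{14}}$.

Let $\varepsilon=L^{-6}$. Write $\sign=\phi^\varepsilon+\psi$, where $\phi^\varepsilon(t)$ is
$t/\varepsilon$ clipped to $[-1,1]$. We have
$r(\nu')=\sup_{\|u\|=1}\|\ip u{\sign(Wh)}\|_{L^2(\nu)}$, so the two parts can be bounded
separately. The function $\phi^\varepsilon$ is $L^6$-Lipschitz and its gain lies in
$(0,\mu]$. By Lemma~\ref{lem:step} with $t=L^{-14}$, its contribution has the form
\eqref{eq:hardstep}. It remains to bound the contribution of $\psi$ by $C+Cr/L$.

The function $\psi$ is odd, and $|\psi(t)|\le\mathbf 1\{|t|<\varepsilon\}$. Let $\mathcal A$ be the
set of vectors with at most $2\varepsilon n$ coordinates in $(-\varepsilon,\varepsilon)$. By the
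Chernoff and Markov inequalities, $\nu(Wh\notin\mathcal A)\le1/n$ except with probability
$ne^{-\varepsilon n/3}$. The patterns with $Wh\notin\mathcal A$ then contribute at most $1$.

For $\|u\|\le1$, put $f_u(a)=\ip u{\psi(a)}\mathbf 1_{\mathcal A}(a)$. Conditioning on the
absolute values of the coordinates of $z\sim N(0,I)$ shows that $f_u(z)$ is sub-Gaussian.
Both $\sigma^2=1$ and any $\sigma^2\ge2\varepsilon n\|u\|_\infty^2$ are valid variance proxies, and
for either one $\E\exp(f_u(z)^2/(4\sigma^2))\le\sqrt2$. Lemma~\ref{lem:bl} gives
\begin{equation}\label{eq:rough}
\Prob\big(\E_\nu f_u(Wh)^2\ge4\sigma^2(1+\tau r^2/n)\big)\le e^{-\tau}.
\end{equation}
Split a unit vector as $u'+u''$, where $u'$ contains the coordinates larger than
$L^2/\sqrt n$ in absolute value. We use that a symmetric convex body in dimension $m$
has a $\frac12$-net of size $5^m$ in its own norm. A seminorm on the body is at most twice
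its maximum on the net.
\begin{itemize}
\item The vector $u'$ has at most $n/L^4$ nonzero coordinates. The nets for all supports
contain at most $e^{2n/L^3}$ points. Use \eqref{eq:rough} with $\sigma^2=1$ and
$\tau=3n/L^3$.
\item The vector $u''$ lies in $\{\|u\|\le1,\ \|u\|_\infty\le L^2/\sqrt n\}$. Use
\eqref{eq:rough} on a net of size $5^n$, with $\sigma^2=2L^{-2}$ and $\tau=3n$.
\end{itemize}
Together these give $\sup_{\|u\|=1}\|f_u(Wh)\|_{L^2(\nu)}\le C+Cr/L$, except with
probability $2e^{-n/L^3}$. This proves \eqref{eq:hardstep}.

Now clamp at most $n/L^{17}$ bits of $h_0$ to fixed values, and leave the others uniform.
For two independent such starts, \eqref{eq:kappa} and \eqref{eq:chain} give
$|q_i|\le C/L$ for all $i\le M$, except with probability $CLe^{-2n/L^2}$. As in
Lemma~\ref{lem:most}, Markov's inequality lets us iterate \eqref{eq:hardstep}. We get
$\|\E[h_M\mid W]\|^2\le C(K+L)$, except with probability $e^{-n/L^{15}}$. There are at most
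$e^{2n/L^{16}}$ ways of clamping, so with high probability the bound holds for all of
them.

Finally, $\round(\delta)$ is a mixture of clamped laws: clamp bit $j$ to $\sign\delta_j$
with probability $|\tanh\delta_j|$, independently for each $j$. The expected number of
clamped bits is at most $\sqrt n\|\delta\|\le n/L^{18}$. So the number exceeds $n/L^{17}$ with
probability at most $1/L$. The theorem follows by Cauchy--Schwarz. \qed

\section{Proof of Theorem~\ref{th:st}}

Normalize the backward pass by setting $b_M=y$, $u_i=S_ib_i/\|S_ib_i\|$ and
$b_{i-1}=W_i^Tu_i$. Then $b_0$ is a positive multiple of $b$.

\emph{Step 1: the backward pass.}
Averaged over $W$, the vectors $a_i$ of the first pass are independent standard
Gaussians. Given that pass,
\[
W_i=a_ih_{i-1}^T/n+\tilde W_iQ_{i-1},\qquad Q_i=I-h_ih_i^T/n ,
\]
with independent copies $\tilde W_i$ of the weights. The vectors
$\omega_{i-1}=\tilde W_i^Tu_i$ are i.i.d.\ $N(0,I/n)$ and independent of the pass. For $i<M$,
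\[
b_i=\omega_i+\gamma_ih_i/n,\qquad\gamma_i=\ip{a_{i+1}}{u_{i+1}}-\ip{h_i}{\omega_i}.
\]
Chebyshev's inequality and a union bound over the $O(L)$ layers show that the following
hold with high probability. The numbers $\ip{h_i}{\omega_i}$ and $\ip{S_ia_i}{\omega_i}$ are at
most $L$ in absolute value. The averages
\[
\|\omega_i\|^2,\quad\|a_i\|^2/n,\quad\|S_i\omega_i\|^2,\quad\ip{\omega_i}{S_i\omega_i},\quad
\|S_ia_i\|_1/n
\]
are within $L/\sqrt n$ of their means $1$, $1$, $\chi$, $\mu$ and $\E[|Z|\phi'(Z)]$. Also
$|\ip{a_M}{u_M}|\le L$. Indeed, $u_M$ depends only on the absolute values of the
coordinates of $a_M$, so $\E\ip{a_M}{u_M}^2\le\E\|a_M\|_\infty^2\le CL$.

By strict Cauchy--Schwarz, $\E[|Z|\phi'(Z)]<\sqrt\chi$. If $|\gamma_i|=O(L)$, then
$\|S_ib_i\|=\sqrt\chi+o(1)$, and so
\[
|\gamma_{i-1}|\le L+\frac{L+|\gamma_i|\,\|S_ia_i\|_1/n}{\|S_ib_i\|}\le(1-c)|\gamma_i|+CL .
\]
Downward induction gives $|\gamma_i|\le CL$ for all $i$. With
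$\hat u_i=S_i\omega_i/\sqrt\chi$, it follows that
\begin{equation}\label{eq:close}
\|b_i-\omega_i\|\le\frac{CL}{\sqrt n}\quad(0\le i<M),\qquad
\|u_i-\hat u_i\|\le\frac{CL}{\sqrt n}\quad(1\le i<M).
\end{equation}
Given the first pass, the coordinates of $\hat u_i$ are independent and symmetric.
Hoeffding's inequality at integer $t$, and the Lipschitz property of $\bar\phi$, give with
high probability
\begin{equation}\label{eq:unif}
\sup_{|t|\le2\sqrt n}|\ip{h_i}{\bar\phi(t\hat u_i)}|\le CL\sqrt n\qquad(1\le i<M).
\end{equation}
In the same way, $|\ip{h_0}{\tanh(\theta\omega_0)}|\le L\sqrt n$.

\emph{Step 2: the second forward pass.}
Condition on a first pass and vectors $\omega_i$ with these properties. Denote the second
pass by $(a_i',h_i')$, and put $s_i=\ip{b_i}{h_i'}$ and $q_i=\ip{h_i}{h_i'}/n$. Note that
$|s_i|\le2\sqrt n$ for $i<M$. Gaussian conditioning gives
\[
a_i'=s_{i-1}u_i+(I-u_iu_i^T)\Big(q_{i-1}a_i+\sqrt{1-q_{i-1}^2}\,z_i\Big),
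\]
with fresh standard Gaussian vectors $z_i$.

Suppose that $1\le i<M$ and $q_{i-1}=O(L/\sqrt n)$. Put $m_i=s_{i-1}\hat u_i+q_{i-1}a_i$. By
\eqref{eq:close}, $\|a_i'-m_i-z_i\|\le CL$ except with probability $e^{-cL^2}$. The
terms of this difference that contain $q_{i-1}$ are $o(1)$. Since $\phi$ is Lipschitz, two
applications of Hoeffding's inequality give, for any fixed $e$ with $\|e\|\le2$,
\begin{equation}\label{eq:probe}
|\ip e{h_i'-\bar\phi(m_i)}|\le CL
\end{equation}
except with probability $e^{-cL^2}$.

The function $\bar\phi'$ is a convolution of two even unimodal functions, so it is largest
at $0$. Thus $\bar\phi$ is $\mu$-Lipschitz. Taking $e=h_i/\sqrt n$ in \eqref{eq:probe} and using
\eqref{eq:unif}, we get
\[
|q_i|\le(\mu+o(1))|q_{i-1}|+CL/\sqrt n .
\]
Step 1 and Hoeffding's inequality give $q_0=O(L/\sqrt n)$ with high probability. So
$q_i=O(L/\sqrt n)$ for all $i<M$, by induction.

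Next take $e=\omega_i$. The vectors $\omega_i$ and $\hat u_i$ have the same signs, and
$|\bar\phi(t)|\le\mu|t|$. Hence
\[
|s_i|\le\mu|s_{i-1}|\ip{\omega_i}{\hat u_i}+CL\le\frac{\mu^2}{\sqrt\chi}\,|s_{i-1}|+CL .
\]
Since $\mu^2/\sqrt\chi<1$, we obtain $|s_{M-1}|\le C\sqrt n(\mu^2/\sqrt\chi)^M+CL$.

At the top, $\|a_M'-z_M\|\le|s_{M-1}|+CL$ with high probability. The argument for
\eqref{eq:probe}, with $e=y/\sqrt k$ and mean zero, gives
$|\ip y{h_M'}|\le C\sqrt k\,(|s_{M-1}|+L)$. This is the claim, because
$n(\mu^4/\chi)^M=K(\mu^2/\chi)^M$. \qed

\end{document}
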